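# Average Regression Surface under the Mixing Condition of the Sample Mean: Asymptotic Normality at Almost Every Point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The average regression surface estimator of an additive component is known to be asymptotically normal for stationary α-mixing data when the errors have $2+\delta$ moments, joint densities across time are bounded, and $\alpha(k)=O(k^{-\rho})$ with $\rho>2+2/\delta$. Keeping the usual smoothness and bandwidth conditions, we prove asymptotic normality at Lebesgue-almost every point under the Doukhan–Massart–Rio condition, which holds for $\rho>1+2/\delta$. No joint densities across time are needed. The bias is that of independent data. So is the variance, apart from an explicit correction when the regressor repeats its values. The exponent is exact: at $\rho=1+2/\delta$, every estimator misses the usual rate at almost every point for some process with a twice continuously differentiable component. The exceptional null set cannot be removed in general. The same mixing condition gives a spline-backfitted estimator the oracle property almost everywhere. This holds for any fixed number of univariate components that are Hölder of order above $4/5$, with a twice differentiable target and a design density bounded above and below on a cube.

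*Keywords:* Additive models; α-mixing; Asymptotic normality; Covering lemma; Lower bounds; Marginal integration; Oracle property.

## 1. Introduction

Let $\{(Y_i,X_i)\}_{i\in\mathbb Z}$ be a strictly stationary process with $X_i=(U_i,V_i)\in\mathbb R^r\times\mathbb R^q$, and let $(Y,X)$ denote a generic observation. We consider the additive model

$$Y=m(X)+\varepsilon,\qquad m(u,v)=\mu+f_1(u)+f_2(v),\qquad E(\varepsilon\mid X)=0,\tag{1.1}$$

with $Ef_1(U)=Ef_2(V)=0$. The regressors may contain lagged responses, and the errors need not be martingale differences. The target is $f_1$.

Cai and Fan (2000; henceforth CF) showed that a weighted average of an estimated regression surface has the same normal limit for α-mixing data as for independent data. They assume $2+\delta$ conditional moments, bounded conditional joint densities of $(X_0,X_k)$, and a condition linking the bandwidth to the mixing rate. For $\alpha(k)\asymp k^{-\rho}$ they need $\rho>2+2/\delta$. We ask how much dependence such a limit theorem can tolerate. Three lines of earlier work bear on the question.

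a) *Additive components.* Averaging the surface goes back to Tjøstheim and Auestad (1994) and Linton and Nielsen (1995). The weighted version is due to Fan, Härdle and Mammen (1998). Smooth backfitting (Mammen, Linton and Nielsen (1999)) and two-step methods (Horowitz and Mammen (2004)) attain the limit of the ideal estimator, which knows the other components, in any fixed dimension. Wang and Yang (2007) proved this for spline-backfitted smoothing under geometric α-mixing. For independent data, Wahl (2014) and Gregory, Mammen and Wahl (2021) allow rough or numerous nuisance components.

b) *Kernel estimators at a point.* The exponent $2+2/\delta$ is also the standard requirement without nuisance components; see Robinson (1983) and Masry and Fan (1997). For density estimation, the results of Bosq, Merlevède and Peligrad (1999) and Dedecker and Merlevède (2002) need $\rho>2$ on the polynomial scale, together with conditions on joint densities. Schafgans and Zinde-Walsh (2026), who allow general regressor spaces, assume $\rho>2+4/\delta$.

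c) *Sums and integrated risk.* The sample mean needs less. Its central limit theorem holds under the condition of Doukhan, Massart and Rio (1994), which is sharp (see also Bradley (1997)) and is satisfied when $\rho>1+2/\delta$. Rio (2000) and Viennet (1997) showed that summable mixing coefficients control the *integrated* variance of density estimators. Such bounds do not give a limit distribution at a point.

We show that the condition for the sample mean also suffices for the additive component, outside a null set of points and under smoothness assumptions like those of CF. We also show that no estimator can do with a smaller polynomial exponent. To our knowledge the limit theorem is new even when $f_2$ is known. Its main idea is that the dependence carried by the observations falling in a cube is a superadditive function of the cube. A covering argument then turns a global covariance bound into a local one at almost every point.

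Section 2 defines the estimator, and Section 3 states the limit theorem and its converse. Section 4 treats fully additive models. Section 5 contains the assumptions and the proofs, which use three lemmas proved in the Appendix.

## 2. Average of Regression Surface

Write $P_nG=n^{-1}\sum_{i=1}^nG(Y_i,X_i)$, $PG=EG(Y,X)$ and $\nu_n=P_n-P$. For a weight function $W$ with $EW(V)=1$, put

$$f_1^*(x)=E\{m(x,V)W(V)\}.$$

This differs from $f_1(x)$ by a constant.

Let $K$ and $L$ be kernels on $\mathbb R^r$ and $\mathbb R^q$, with nonrandom bandwidths $h$ and $b$. Set $K_h=h^{-r}K(\cdot/h)$ and $L_b=b^{-q}L(\cdot/b)$. For fixed $x$, let

$$t=(U-x)/h,\qquad a=(1,t^T)^T,\qquad T_G(v)=P_n\{K_h(U-x)L_b(V-v)G\}.$$

The fit that is locally linear in $U$ and locally constant in $V$ is

$$\widehat m(x,v)=e_1^TS(v)^{-1}T_{aY}(v),\qquad S(v)=T_{aa^T}(v),\tag{2.1}$$

where $e_1=(1,0,\ldots,0)^T$. It is set to zero if $S(v)$ is singular. The estimator studied by CF is

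$$\widehat f_1^*(x)=\frac1n\sum_{i=1}^n\widehat m(x,V_i)W(V_i).\tag{2.2}$$

We use it without modification.

## 3. Main Results

Let $\mathcal F_j^k=\sigma\{(Y_i,X_i):j\le i\le k\}$ and

$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$

For a random variable $Z$, let $Q_Z(u)=\inf\{z\ge0:P(|Z|>z)\le u\}$. The Doukhan–Massart–Rio condition for $Z$ is

$$EZ^2<\infty,\qquad\sum_{k\ge1}\int_0^{\alpha(k)}Q_Z^2(u)\,du<\infty.\tag{3.1}$$

For bounded $Z$ it holds when $\sum\alpha(k)<\infty$. If $E|Z|^{2+\delta}<\infty$, it holds when $\alpha(k)=O(k^{-\rho})$ with $\rho>1+2/\delta$.

Let $p,p_1,p_2$ be the densities of $X,U,V$. Put $\|K\|^2=\int K^2$, $\mu_2(K)=\int uu^TK(u)\,du$ and $\sigma^2(X)=E(\varepsilon^2\mid X)$. The open set $O$ of target points and the compact set $D$ carrying $W$ are specified in Section 5. Define

$$\Gamma(u,v)=\frac{W(v)p_2(v)}{p(u,v)}$$

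on $O\times D$, and $\Gamma=0$ elsewhere. With $\psi_i=\Gamma(X_i)\varepsilon_i$, let

$$c_k(x)=p_1(x)\,E\left[\psi_0\psi_k1\{U_k=U_0\}\mid U_0=x\right],\qquad k\ge0.\tag{3.2}$$

These expectations are computed from one fixed regular conditional distribution. We say that there are *no ties* if $P(U_k=U_0)=0$ for all $k\ge1$. Assumptions (1)–(3) in Section 5 concern smoothness and kernels. Assumption (4) is (3.1) for the errors.

**Theorem 1.** *Suppose that Assumptions (1)–(3) hold, that $h,b\to0$, and that*

$$nh^{r+4}=O(1),\qquad nh^rb^{2l}\to0,\qquad nh^rb^{2q}\to\infty.\tag{3.3}$$

*(a) Under Assumption (4) there is a Lebesgue null set $\mathcal N$, not depending on $W$, the kernels or the bandwidths, with the following property. At every $x\in O\setminus\mathcal N$ where $f_1$ is twice differentiable,*

$$(nh^r)^{1/2}\left[\widehat f_1^*(x)-f_1^*(x)-\tfrac12h^2\operatorname{tr}\{f_1''(x)\mu_2(K)\}\right]\xrightarrow{d}N(0,\Sigma(x)),\tag{3.4}$$

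*where $\Sigma(x)=\|K\|^2\{c_0(x)+2\sum_{k\ge1}c_k(x)\}$ and the series converges absolutely. If there are no ties,*

$$\Sigma(x)=\|K\|^2\int\Gamma^2(x,v)\sigma^2(x,v)p(x,v)\,dv.\tag{3.5}$$

*(b) At a prescribed point $x\in O$ where $f_1$ is twice differentiable and Assumption (5) holds, (3.4) holds with variance (3.5).*

**Remark 1.** Formula (3.5) is the variance in CF. Since $\mathcal N$ does not depend on $W$, the weight may be tuned to the point $x$, as they propose. Part (a) replaces their Assumptions (4)–(8) by (3.1), at the price of a null set. For bounded errors the required exponent falls from 2 to 1. Part (b) gives the limit at a prescribed point under their mixing rate, without a condition linking that rate to $h$.

**Remark 2.** Ties occur when a regressor, such as an administered price, stays unchanged for several periods. Suppose that each observation repeats its predecessor with probability $\pi<1$ and is otherwise drawn afresh. Then $c_k=\pi^kc_0$, and (3.5) is multiplied by $(1+\pi)/(1-\pi)$. Sköld and Roberts (2003) found a similar inflation in density estimation from Metropolis–Hastings output.

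The next theorem shows that neither the exponent nor the null set is an artifact of the estimator. Recall that Theorem 1 gives the rate $n^{-2/(r+4)}$ when $h\asymp n^{-1/(r+4)}$.

**Theorem 2.** *Let $\widetilde f_n(x)$ be any sequence of estimators, jointly measurable in $x$ and the sample, and put $\mathcal E_n(x)=n^{2/(r+4)}\{\widetilde f_n(x)-f_1^*(x)\}$. In each case below there is a stationary process satisfying (1.1), with $f_2=0$, $f_1\in C^2([0,1]^r)$, no ties, and $V$ uniform on $[0,1]^q$ and independent of $U$, that has the stated properties.*

*(a) Let $0<\delta\le\infty$. Then $U$ is uniform on $[0,1]^r$, $E(|\varepsilon|^{2+\delta}\mid X)$ is bounded ($\varepsilon$ is bounded if $\delta=\infty$), and*

$$\alpha(k)=O(k^{-(1+2/\delta)}).$$

*For almost every $x\in(0,1)^r$, $\mathcal E_n(x)$ is not bounded in probability.*

*(b) Let $1<\rho<1+r/2$ and $x_0\in(0,1)^r$. Then $U$ has a positive $C^2$ density on $[0,1]^r$, $\varepsilon$ is bounded, $\alpha(k)=O(k^{-\rho})$, and $\mathcal E_n(x_0)$ is not bounded in probability.*

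**Remark 3.** The process in (a) meets the smoothness requirements of Theorem 1 for every $l$. Hence, given those requirements and $2+\delta$ moments, the bound $\alpha(k)=O(k^{-\rho})$ guarantees the usual rate almost everywhere if and only if $\rho>1+2/\delta$. The process in (b) satisfies all the requirements of Theorem 1(a). We do not claim that these processes satisfy the joint density bound of CF.

## 4. An Application to Additive Model

As in CF, the bandwidth conditions (3.3) force $l>q$, so the required smoothness grows with the dimension. A second smoothing step avoids this in the model

$$m(X)=\mu+g_1(X^1)+\cdots+g_d(X^d),\qquad Eg_j(X^j)=0,\tag{4.1}$$

where $X\in[0,1]^d$ and $d$ is fixed. By symmetry it is enough to estimate $g_1$, and we write $U=X^1$.

We use the pilot of Wang and Yang (2007). Divide $[0,1]$ into $J$ equal intervals, and let $\mathcal S$ be the space of additive functions whose components are constant on these intervals. Let $\widetilde m$ be a least squares fit in $\mathcal S$, with components $\widetilde g_j$ centered so that $P_n\widetilde g_j=0$. Let $\widehat g_1$ be the local linear smoother, with kernel $K$ and bandwidth $h$, of

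$$Y_i-\overline Y-\sum_{j\ge2}\widetilde g_j(X_i^j)$$

on $U_i$. Let $\widehat g_1^{\,\rm id}$ be the same smoother applied to the ideal responses $g_1(U_i)+\varepsilon_i$.

**Theorem 3.** *In model (4.1), suppose that the density of $X$ is bounded away from zero and infinity on $[0,1]^d$, and that each $g_j$ is Hölder of order $\beta\in(1/2,1]$. Suppose that $1+|\varepsilon|$ satisfies (3.1), that $K$ is as in Assumption (2) with $r=1$, and that*

$$nh\to\infty,\qquad nh^5=O(1),\qquad J^2/n\to0,\qquad nhJ^{-2\beta}\to0.$$

*Then $\widehat g_1(x)-\widehat g_1^{\,\rm id}(x)=o_p((nh)^{-1/2})$ for almost every $x\in(0,1)$. At almost every $x$ where $g_1$ is twice differentiable,*

$$(nh)^{1/2}\left[\widehat g_1(x)-g_1(x)-\tfrac12h^2g_1''(x)\mu_2(K)\right]\xrightarrow{d}N(0,\Sigma_1(x)),$$

*where*

$$\Sigma_1(x)=\frac{\|K\|^2}{p_1(x)}\Big\{E(\varepsilon^2\mid U=x)+2\sum_{k\ge1}E[\varepsilon_0\varepsilon_k1\{U_k=U_0\}\mid U_0=x]\Big\}.$$

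**Remark 4.** For $h\asymp n^{-1/5}$, an admissible $J$ exists whenever $\beta>4/5$. Wang and Yang (2007) assume Lipschitz nuisance components, a continuous density and geometric mixing. For the almost-everywhere conclusion with bounded errors, summable mixing coefficients suffice, and the density need not be continuous.

## 5. Conditions and Proofs

Fix an open set $O\subset\mathbb R^r$ and compact sets $D,D'\subset\mathbb R^q$, with $D$ in the interior of $D'$. Distances are taken in the maximum norm, and $B(x,h)$ is the closed cube of center $x$ and radius $h$. The letter $C$ denotes constants not depending on $n$. Put

$$Z=(1+|\varepsilon|)1\{X\in O\times D'\},\qquad Z^{x,h}=Z\,1\{U\in B(x,h)\}.$$

**Assumptions:**

**(1)** $W$ is continuous, vanishes outside $D$, and has $EW(V)=1$. The density $p$ is continuous and bounded away from zero and infinity on $O\times D'$, and $p_2$ is continuous on $D'$.

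**(2)** $K$ is a bounded symmetric probability density supported in $[-1,1]^r$. The kernel $L$ is supported in $[-1,1]^q$, integrates to one, and has vanishing moments of orders $1,\ldots,l-1$. Moreover $L(w)=\int e^{\mathrm i\lambda\cdot w}\widetilde L(\lambda)\,d\lambda$ with $\widetilde L$ integrable.

**(3)** In the interior of $D'$, $f_2$ and $p(u,\cdot)$ have continuous partial derivatives of orders $0,\ldots,l$, bounded uniformly in $u\in O$.

**(4)** $Z$ satisfies (3.1).

**(5)** (Used only in Theorem 1(b).) For some $0<\delta<\infty$, $E(|\varepsilon|^{2+\delta}\mid X)$ is bounded on $O\times D'$ and $\alpha(k)=o(k^{-(2+2/\delta)})$. For each $v\in D$, $\sigma^2(\cdot,v)$ is continuous at $x$. As $h\to0$, $E(Z_0^{x,h}Z_k^{x,h})$ is $o(h^r)$ for each $k\ge1$, and is $O(h^{2r})$ uniformly in $k\ge k_0$ for some $k_0$.

**Remark 5.** Assumptions (1)–(3) follow those of CF. We make explicit the compactness of $D$, the continuity of $p_2$, the nonnegativity of $K$ and the integrability of $\widetilde L$. We need no derivatives of $p$ in $u$. The bandwidth conditions of CF imply (3.3). Assumption (5) implies (4), and (4) implies $\sum\alpha(k)<\infty$ because $P(Z\ge1)>0$.

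### Proof of Theorem 1

For a square integrable function $H=H(Y,X)\ge0$ and $k\ge0$, define

$$\gamma_k(H)=\sup|\operatorname{Cov}(A,A')|.$$

The supremum is over real $\mathcal F_{-\infty}^0$-measurable $A$ and real $\mathcal F_k^\infty$-measurable $A'$ with $|A|\le H_0$ and $|A'|\le H_k$. Call $x$ *regular* if $E(Z^{x,h})^2=O(h^r)$ and

$$\lim_{M\to\infty}\limsup_{h\to0}h^{-r}E\left[(Z^{x,h})^21\{Z>M\}\right]=0,\qquad\lim_{N\to\infty}\limsup_{h\to0}h^{-r}\sum_{k>N}\gamma_k(Z^{x,h})=0.\tag{5.1}$$

The following lemmas hold for any nonnegative $Z=Z(Y,X)$, provided that $U$ has a density.

**Lemma 1.** *We have $\gamma_k(H)\le EH^2$, and $\gamma_k(H)\le4\int_0^{\alpha(k)}Q_H^2$ for $k\ge1$. If finitely many functions $G_j$, possibly complex, satisfy $\sum_j|G_j|\le H$, then*

$$\sum_j\gamma_k(|G_j|)\le\gamma_k(H),\qquad\sum_jE|\nu_nG_j|^2\le\frac4n\sum_{k\ge0}\gamma_k(H).$$

**Lemma 2.** *Let $Z$ satisfy (3.1). Let $\Psi$ be a family of functions that is separable for the norm $\|\psi\|_Z=\inf\{C:|\psi|\le CZ\}<\infty$. Then almost every $x$ is regular and satisfies*

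$$h^{-r}E\left[K\Big(\frac{U_0-x}h\Big)K\Big(\frac{U_k-x}h\Big)\psi_0\psi_k\right]\to\|K\|^2c_k(x)\qquad(h\to0)\tag{5.2}$$

*for all $k\ge0$, all $\psi\in\Psi$ and all $K$ as in Assumption (2), with $c_k$ given by (3.2).*

**Lemma 3.** *Let $x$ be regular, $|\psi|\le CZ$ and $E(\psi\mid U)=0$. Suppose that (5.2) holds for some numbers $c_k(x)$. Then $\sum_k|c_k(x)|<\infty$. If $h\to0$ and $nh^r\to\infty$, then*

$$(nh^r)^{1/2}P_n\{K_h(U-x)\psi\}\xrightarrow{d}N\Big(0,\ \|K\|^2\Big\{c_0(x)+2\sum_{k\ge1}c_k(x)\Big\}\Big).$$

Fix a regular $x\in O$ at which $f_1$ is twice differentiable. Put

$$\kappa_n=(nh^r)^{-1/2},\qquad d_n=\kappa_nb^{-q}.$$

By (3.3), $d_n\to0$, $b^l=o(\kappa_n)$ and $h^2=O(\kappa_n)$. Regularity and Lemma 1 give $\sum_{k\ge0}\gamma_k(Z^{x,h})=O(h^r)$. Hence, for large $n$,

$$\sum_jE|\nu_nG_j|^2\le Ch^r/n\quad\text{if }\sum_j|G_j|\le Z^{x,h},\tag{5.3}$$

$$\sum_jE|\nu_nG_j|^2\le C/n\quad\text{if }\sum_j|G_j|\le1\text{ or }\sum_j|G_j|\le Z.\tag{5.4}$$

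Using only these two facts about the dependence, we show that

$$\widehat f_1^*(x)-f_1^*(x)-\tfrac12h^2\operatorname{tr}\{f_1''(x)\mu_2(K)\}=P_n\{K_h(U-x)\Gamma(X)\varepsilon\}+o_p(\kappa_n).\tag{5.5}$$

*Step 1: bounds over cells.* A grid of side $b$ cuts $D$ into pieces $D_j$. Let $D_j^+$ be the closed $b$-neighborhood of $D_j$. For large $n$ these sets lie in $D'$, and each point belongs to at most $4^q$ of them. Put

$$\|g\|_*^2=\sum_j\sup_{v\in D_j}|g(v)|^2,\qquad T_G^\circ=T_G-ET_G.$$

Let $G$, which may depend on $n$, satisfy $|G|\le CZ$ on $\{X\in B(x,h)\times D'\}$. Vectors and matrices are treated entrywise. We apply, cell by cell, the Fourier device of Masry and Tjøstheim (1997) and CF. For $v\in D_j$,

$$T_G^\circ(v)=h^{-r}b^{-q}\int e^{-\mathrm i\lambda\cdot v/b}\,\nu_n(G_{j,\lambda})\,\widetilde L(\lambda)\,d\lambda,\qquad G_{j,\lambda}=K(t)\,G\,e^{\mathrm i\lambda\cdot V/b}1\{V\in D_j^+\}.$$

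Since $\sum_j|G_{j,\lambda}|\le CZ^{x,h}$, the Cauchy–Schwarz inequality and (5.3) give

$$E\|T_G^\circ\|_*^2\le Ch^{-2r}b^{-2q}\,h^r/n=Cd_n^2.\tag{5.6}$$

Let $F_n$ and $F$ be the empirical and true distributions of $V$. If $\omega$ is nonrandom and bounded uniformly in $n$, then

$$\int_D\omega T_G^\circ\,d(F_n-F)=h^{-r}b^{-q}\int\sum_j\nu_n(G_{j,\lambda})\,\nu_n\left(\omega(V)e^{-\mathrm i\lambda\cdot V/b}1\{V\in D_j\}\right)\widetilde L(\lambda)\,d\lambda.$$

By Cauchy–Schwarz, (5.3) and (5.4),

$$E\Big|\int_D\omega T_G^\circ\,d(F_n-F)\Big|\le Cd_nn^{-1/2}=o(\kappa_n).\tag{5.7}$$

Also, (5.4) and $n^{-1/2}=o(b^q)$ give

$$\max_jF_n(D_j)\le Cb^q+O_p(n^{-1/2})=O_p(b^q).\tag{5.8}$$

*Step 2: the design matrix and the bias.* By continuity of $p$,

$$\overline S(v):=ES(v)\to p(x,v)\operatorname{diag}\{1,\mu_2(K)\}$$

uniformly on $D$. By (5.6), $\|S-\overline S\|_*=O_p(d_n)$. Thus, with probability tending to one, $S^{-1}$ exists and is uniformly bounded on $D$, and

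$$\|S^{-1}-\overline S^{-1}\|_*=O_p(d_n).\tag{5.9}$$

Let $R=f_1(U)-f_1(x)-f_1'(x)^T(U-x)$. The fit (2.1) reproduces affine functions of $U$, so

$$\widehat m(x,v)-m(x,v)=e_1^TS(v)^{-1}\{T_{aR}(v)+B_n(v)+N_n(v)\},\tag{5.10}$$

where

$$B_n(v)=E\left[K_h(U-x)L_b(V-v)\,a\,\{f_2(V)-f_2(v)\}\right],$$

$$N_n(v)=T^\circ_{a(\varepsilon+f_2(V))}(v)-f_2(v)T_a^\circ(v).$$

The function $w\mapsto\{f_2(w)-f_2(v)\}p(u,w)$ vanishes at $v$ and has bounded derivatives of order $l$. Taylor's formula and the moment conditions on $L$ give $\sup_D|B_n|=O(b^l)=o(\kappa_n)$.

Next, $h^{-2}R-\frac12t^Tf_1''(x)t\to0$ uniformly for $|t|\le1$. Applying (5.6) to $G=h^{-2}aR$ gives, uniformly on $D$,

$$e_1^TS(v)^{-1}T_{aR}(v)=\tfrac12h^2\operatorname{tr}\{f_1''(x)\mu_2(K)\}+o_p(h^2).$$

By (5.4), $\int W\,dF_n=1+O_p(n^{-1/2})$ and $\int m(x,\cdot)W\,dF_n=f_1^*(x)+O_p(n^{-1/2})$. Integrating (5.10) against $W\,dF_n$ shows that the left side of (5.5) equals

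$$\int_DWe_1^TS^{-1}N_n\,dF_n+o_p(\kappa_n).$$

*Step 3: the stochastic term.* With $\omega=We_1^T\overline S^{-1}$, the last integral is

$$\int_D\omega N_n\,dF+\int_D\omega N_n\,d(F_n-F)+\int_DWe_1^T(S^{-1}-\overline S^{-1})N_n\,dF_n.$$

The second term is $o_p(\kappa_n)$ by (5.7). By (5.6), (5.8) and (5.9), the third is bounded in absolute value by

$$C\max_jF_n(D_j)\,\|S^{-1}-\overline S^{-1}\|_*\|N_n\|_*=O_p(b^qd_n^2)=O_p(\kappa_nd_n)=o_p(\kappa_n).$$

The first term equals $\nu_n[K_h(U-x)\{\varepsilon\Lambda_n(X)+\Lambda_n'(X)\}]$, where

$$\Lambda_n(X)=\int_D\omega(v)\,a\,L_b(V-v)p_2(v)\,dv$$

and $\Lambda_n'$ is the same integral with the extra factor $f_2(V)-f_2(v)$.

Both functions vanish for $V\notin D'$. We have $\omega p_2\to\Gamma(x,\cdot)e_1^T$ uniformly, and $\Gamma$ is uniformly continuous on $B(x,h_0)\times\mathbb R^q$ for small $h_0$. Therefore $\Lambda_n-\Gamma\to0$ and $\Lambda_n'=O(b)$, uniformly on $\{U\in B(x,h)\}$.

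It follows that the first term differs from $\nu_n\{K_h(U-x)\Gamma(X)\varepsilon\}$ by $\nu_nG_n$, where $|G_n|\le o(1)h^{-r}Z^{x,h}$. By (5.3), $\nu_nG_n=o_p(\kappa_n)$. Since $E(\varepsilon\mid X)=0$, this proves (5.5).

*Step 4: part (a).* The continuous functions vanishing outside $D$ form a separable space in the uniform norm. The corresponding functions $\psi=\Gamma(X)\varepsilon$ therefore form a family $\Psi$ as in Lemma 2. Now (3.4) follows from (5.5) and Lemmas 2 and 3. If there are no ties, then $P(U_k=U_0\mid U_0=x)=0$ for all $k\ge1$ outside a null set, which gives (3.5).

*Step 5: part (b).* Assumption (5) gives $E(Z^{x,h})^{2+\delta}=O(h^r)$. This implies both moment requirements in the definition of regularity.

Put $\vartheta=\delta/(2+\delta)$. Lemma 1 and Hölder's inequality give

$$\gamma_k(Z^{x,h})\le C\alpha(k)^\vartheta h^{r(1-\vartheta)}.$$

For $k\ge k_0$ we also have

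$$\gamma_k(Z^{x,h})\le E(Z_0^{x,h}Z_k^{x,h})+(EZ^{x,h})^2\le Ch^{2r}.$$

Since $\alpha(k)^\vartheta=o(k^{-1-\vartheta})$, for every $\eta>0$,

$$h^{-r}\sum_{k\ge k_0}\gamma_k(Z^{x,h})\le C\eta+Ch^{-r\vartheta}\sum_{k>\eta h^{-r}}\alpha(k)^\vartheta=C\eta+o(1).$$

Thus $x$ is regular. The limit in (5.2) is zero for $k\ge1$. For $k=0$ it equals (3.5), by dominated convergence. Lemma 3 and (5.5) finish the proof. ∎

### Proof of Theorem 2

We superpose rarely active Markov chains, in the spirit of Bradley (1997). To obtain one process that defeats a given estimator, we randomize over infinitely many scales, as in Antos, Györfi and Kohler (2000). The notation is local to this proof.

*The layers.* Take $\pi_m>0$ with $\sum_{m\ge1}\pi_m\le1/2$, and take $\tau_m\ge1$. A *draw* for layer $m$ is "off" with probability $1-\pi_m$. Otherwise it is "on" and may carry a random mark. At each time, layer $m$ replaces its state by a fresh draw with probability $1/\tau_m$, and otherwise keeps it. The layers are stationary and independent.

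Let $M_i$ be the highest layer that is on at time $i$, with $M_i=0$ if there is none. Then $M_i<\infty$ almost surely, $P(M_i=0)\ge1/2$, and

$$\pi_m/2\le P(M_i=m)\le\pi_m.$$

Each observation will be a fixed function of the current states and of auxiliary variables that are i.i.d. over time.

Given its state at time 0, the law of layer $m$ at time $k$ is within total variation distance $e^{-k/\tau_m}$ of its stationary law. If that state is off, the distance is at most $\pi_me^{-k/\tau_m}$. Total variation is subadditive over products, so the Markov property gives

$$\alpha(k)\le2\sum_m\pi_me^{-k/\tau_m}.\tag{5.11}$$

Let $\Xi_i$ be i.i.d. with a smooth density $\chi$ supported in $[-2,2]^r$, such that $\chi\ge\chi_0>0$ on $[-1,1]^r$. Write $\chi_h=h^{-r}\chi(\cdot/h)$. The $V_i$ are i.i.d. uniform and independent of everything else. When $M_i=0$, let $U_i$ be a fresh uniform point and $Y_i$ an independent fair sign.

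*Part (a).* Put $\rho=1+2/\delta$ and

$$\tau_m=2^m,\qquad\pi_m=2^{-m\rho-1},\qquad A_m^2=2^{m(\rho-1)}/m.$$

By (5.11), $\alpha(k)=O(k^{-\rho})$. For finite $\delta$,

$$\sum_m\pi_mA_m^{2+\delta}=\tfrac12\sum_mm^{-1-\delta/2}<\infty,$$

and for $\delta=\infty$ we have $A_m\le1$. However, $\pi_m\tau_mA_m^2=1/(2m)$ is not summable. We can therefore split the layers into consecutive finite groups $I_1,I_2,\ldots$ with

$$H_j:=\sum_{m\in I_j}\pi_m\tau_mA_m^2\ge2^{j(r+4)+2}.$$

Choose $h_j$, the reciprocal of an integer, so small that for all $m\in I_j$,

$$\beta_m:=2^{-j}h_j^2\tau_mA_m/H_j\le\tfrac12,\qquad n_j:=(2^j/h_j)^{r+4}\ge\tau_m.$$

Regard $[0,1)^r$ as a torus. Let $\theta_j$ be a $\pm1$-valued function that is constant on each cell of the grid of side $h_j$, and put $\theta=(\theta_j)_{j\ge1}$. For $m\in I_j$ the mark is a pair $(c,s)$, with $c$ uniform, $s\in\{-1,1\}$ and $E(s\mid c)=\beta_m\theta_j(c)$. When $M_i=m$, use the current mark of layer $m$ to set

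$$U_i=c+h_j\Xi_i\pmod1,\qquad Y_i=A_ms.$$

There are no ties, because the $\Xi_i$ are independent and have a density. The variable $U_i$ is uniform and independent of $M_i$, while $|Y_i|$ is a function of $M_i$. This gives the required conditional moment bound for $Y$, and hence for $\varepsilon$. The regression function is

$$f_\theta=\sum_j\lambda_j\,\theta_j*\chi_{h_j},\qquad\lambda_j=\sum_{m\in I_j}P(M_0=m)A_m\beta_m\in[2^{-j-1}h_j^2,\ 2^{-j}h_j^2].$$

Since $\sum\lambda_jh_j^{-2}\le1$, we have $f_\theta\in C^2$. Since $f_2=0$, we have $f_1^*=f_\theta$.

Fix $x$ and $j$. Let $\theta'$ be obtained by reversing $\theta_j$ on the cell containing $x$. Then

$$|f_\theta(x)-f_{\theta'}(x)|\ge2\chi_0\lambda_j.$$

The first $n_j$ observations are a function of the renewal times, the draws and the auxiliary variables. Only the draws of layers $m\in I_j$ change in law. Each such draw contributes Kullback–Leibler divergence

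$$\pi_mh_j^r\beta_m\log\frac{1+\beta_m}{1-\beta_m}\le4\pi_mh_j^r\beta_m^2.$$

The expected number of draws of layer $m$, counting its initial state, is at most $1+n_j/\tau_m\le2n_j/\tau_m$. So the divergence between the two sample laws is at most

$$8n_jh_j^r\sum_{m\in I_j}\frac{\pi_m\beta_m^2}{\tau_m}=\frac{8\cdot4^{-j}n_jh_j^{r+4}}{H_j}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. An estimate cannot be at distance less than $\chi_0\lambda_j$ from both regression values. Hence at least one of $\theta,\theta'$ belongs to

$$\Theta_j(x)=\left\{\theta:P_\theta\left(|\widetilde f_{n_j}(x)-f_\theta(x)|\ge\chi_0\lambda_j\right)\ge\tfrac14\right\}.$$

Now choose all the signs in $\theta$ independently and fairly. Given $\theta_1,\ldots,\theta_{j-1}$, the set $\Theta_j(x)$ has probability at least $1/2$. For $j\ge j_0$, the same is then true of $\bigcup_{i\ge j_0}\Theta_i(x)$. By Lévy's zero–one law this union has probability one, for every $j_0$.

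By Fubini's theorem there is a single $\theta$ which, for almost every $x$, belongs to $\Theta_j(x)$ for infinitely many $j$. Since $n_j^{2/(r+4)}\lambda_j\ge2^{j-1}$, part (a) follows.

*Part (b).* Use unmarked layers $j\ge1$ with

$$\pi_j=2^{-j-1}h_j^{r+2},\qquad\tau_j=h_j^{-(r+2)/\rho},\qquad n_j=(2^j/h_j)^{r+4}.$$

Here $1/h_j$ is an integer and $B(x_0,2h_j)\subset(0,1)^r$. By (5.11),

$$\alpha(k)\le\sum_j2^{-j}\tau_j^{-\rho}e^{-k/\tau_j}=O(k^{-\rho}).$$

When $M_i=j$, set $U_i=x_0+h_j\Xi_i$ and $Y_i=\theta_j\in\{-1,1\}$. Then

$$p_1=P(M_0=0)+\sum_jP(M_0=j)\chi_{h_j}(\cdot-x_0),\qquad p_1f_\theta=\sum_j\theta_jP(M_0=j)\chi_{h_j}(\cdot-x_0).$$

Both series converge in $C^2$, and $p_1\ge1/2$ on the cube. Reversing $\theta_j$ changes $f_\theta(x_0)$ by at least $2c\,2^{-j}h_j^2$, for a constant $c>0$.

This reversal changes the first $n_j$ observations only if layer $j$ is on at one of those times. That event has probability at most

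$$\pi_j(1+n_j/\tau_j)=\pi_j+2^{j(r+3)-1}h_j^{(r+2)/\rho-2}.$$

Since $(r+2)/\rho>2$, we may take $h_j$ so small that this is at most $1/2$. The zero–one argument of part (a) now applies at $x_0$, with $c\,2^{-j}h_j^2$ in place of $\chi_0\lambda_j$. ∎

### Proof of Theorem 3

Take $Z=1+|\varepsilon|$ and $r=1$. Let $x\in(0,1)$ be a Lebesgue point of $p_1$ at which Lemma 2 holds for $\psi=\varepsilon$. Almost every point qualifies, and (5.3) and (5.4) are available. Write $\|\cdot\|$ for the $L^2(P)$ norm and $\kappa_n=(nh)^{-1/2}$.

*Step 1: bounds on $\mathcal S$.* Write each $s\in\mathcal S$ as $s_0+\sum_js_j(X^j)$, with $s_0$ constant and $Ps_j=0$. Variances under $P$ are comparable with variances under Lebesgue measure, under which the coordinates are independent. Hence

$$s_0^2+\sum_j\|s_j\|^2\le C\|s\|^2;$$

compare Stone (1985). Let $I_{jz}$ be the indicator that $X^j$ lies in the $z$th interval. It follows that $s=\sum c_{jz}I_{jz}$ with $\sum c_{jz}^2\le CJ\|s\|^2$.

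Apply Cauchy–Schwarz, and then (5.3) or (5.4), to the families $\{GI_{jz}\}$ and $\{I_{jz}I_{j'z'}\}$. With suprema over the unit ball of $\mathcal S$, this gives

$$\sup_s|\nu_n(Gs)|=O_p(\sqrt{J/n})\quad\text{for nonrandom }G\text{ with }|G|\le CZ,\tag{5.12}$$

$$\sup_s|\nu_n\{K_h(U-x)\,a\,s\}|=O_p(\sqrt J\,\kappa_n),\tag{5.13}$$

$$\sup_{s,s'}|\nu_n(ss')|=O_p(J/\sqrt n)=o_p(1).\tag{5.14}$$

*Step 2: the pilot.* Let $g_j^\circ$ be the conditional mean of $g_j(X^j)$ given the interval containing $X^j$. Then $Pg_j^\circ=0$ and $\sup|g_j-g_j^\circ|\le CJ^{-\beta}$. Put $m^\circ=\mu+\sum g_j^\circ$ and $\Delta=\widetilde m-m^\circ$. The normal equations are

$$P_n(\Delta s)=P_n\{(\varepsilon+m-m^\circ)s\},\qquad s\in\mathcal S.\tag{5.15}$$

Taking $s=\Delta$ and using (5.12) and (5.14) gives $\|\Delta\|=O_p(\sqrt{J/n}+J^{-\beta})$. Since $J\to\infty$ and $\beta>1/2$,

$$\sqrt J\,\|\Delta\|=o_p(1).\tag{5.16}$$

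Now $\widetilde g_j=g_j^\circ+\Delta_j-P_n(g_j^\circ+\Delta_j)$. By (5.4), (5.12) and (5.16), each of $\overline Y-\mu$, $P_ng_j^\circ$ and $P_n\Delta_j$ is $O_p(n^{-1/2})$. Put $\Delta_-=\sum_{j\ge2}\Delta_j$. Uniformly in $i$, the ideal response minus the feasible response is

$$\Delta_-(X_i)+O_p(n^{-1/2}+J^{-\beta})=\Delta_-(X_i)+o_p(\kappa_n).\tag{5.17}$$

*Step 3: smoothing the pilot error.* Let $G$ be either entry of $K_h(U-x)a$. By (5.13) and (5.16), $\nu_n(G\Delta_-)=o_p(\kappa_n)$. It remains to bound $P(G\Delta_-)$, where $P$ integrates over $X$ with $\Delta$ held fixed.

For $j\ge2$, the density bounds give $|E(G\mid X^j)|\le C$. Hence there is a nonrandom $\zeta\in\mathcal S$ with $\|\zeta\|\le C$ such that

$$P(\zeta s)=\sum_{j\ge2}P(Gs_j),\qquad s\in\mathcal S.$$

Taking $s=I_{jz}$ gives $|P(\zeta I_{jz})|\le C/J$. The density bounds also give $|P(\zeta_iI_{jz})|\le C\|\zeta_i\|/J$ for $i\ne j$, including $i=0$. Since $PI_{jz}\ge1/(CJ)$, the value of $\zeta_j$ on each interval is bounded. Thus $\sup|\zeta|\le C$.

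By (5.15), (5.4), (5.12) and (5.16),

$$P(G\Delta_-)=P(\zeta\Delta)=P_n(\zeta\varepsilon)+P_n\{\zeta(m-m^\circ)\}-\nu_n(\zeta\Delta)=O_p(n^{-1/2}+J^{-\beta}).$$

Therefore $P_n(G\Delta_-)=o_p(\kappa_n)$.

*Step 4: conclusion.* By (5.3) and the Lebesgue point property,

$$P_n\{K_h(U-x)aa^T\}\to p_1(x)\operatorname{diag}\{1,\mu_2(K)\}$$

in probability. Together with (5.17) and Step 3, this proves that $\widehat g_1(x)-\widehat g_1^{\,\rm id}(x)=o_p(\kappa_n)$.

Suppose that $g_1$ is twice differentiable at $x$, and let $R$ be its first-order Taylor remainder. By (5.3), $P_n\{K_h(U-x)a\varepsilon\}=O_p(\kappa_n)$ and $\nu_n\{K_h(U-x)aR\}=o_p(h^2)$. Computing $P\{K_h(U-x)aR\}$ at the Lebesgue point $x$ gives

$$\widehat g_1^{\,\rm id}(x)-g_1(x)=\tfrac12h^2g_1''(x)\mu_2(K)+p_1(x)^{-1}P_n\{K_h(U-x)\varepsilon\}+o_p(\kappa_n).$$

Lemma 3 gives the limit. ∎

## APPENDIX

**Proof of Lemma 1.** The first bound is the Cauchy–Schwarz inequality. The second follows from the covariance inequality of Rio (1993). For square integrable $A$ and $A'$, measurable with respect to $\mathcal F_{-\infty}^0$ and $\mathcal F_k^\infty$, it states that

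$$|\operatorname{Cov}(A,A')|\le2\int_0^{2\alpha(k)}Q_AQ_{A'}\le4\int_0^{\alpha(k)}Q_AQ_{A'}.$$

For superadditivity we use random signs, as Rio (2000, Chapter 1) does for integrated variances. Choose pairs $(A_j,A_j')$ that are admissible for $\gamma_k(|G_j|)$. After changing signs, their covariances are nonnegative. Averaging over all sign vectors $(s_j)$ gives

$$\sum_j\operatorname{Cov}(A_j,A_j')=\operatorname{Ave}_s\operatorname{Cov}\Big(\sum_js_jA_j,\ \sum_js_jA_j'\Big)\le\gamma_k(H).$$

Now take suprema over the pairs. For the last assertion, use $\operatorname{Var}(P_nG)\le2n^{-1}\sum_{k\ge0}\gamma_k(|G|)$ for real $G$, and treat real and imaginary parts separately. ∎

**Proof of Lemma 2.** We begin with a covering estimate. Let $\Phi\ge0$ be a function of cubes. Suppose that $\sum_j\Phi(B_j)\le A$ for every finite disjoint family of cubes of radius at most $\tau$. Then, for $\lambda>0$, Lebesgue outer measure satisfies

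$$\operatorname{Leb}^*\Big\{x:\limsup_{h\to0}h^{-r}\Phi(B(x,h))>\lambda\Big\}\le10^rA/\lambda.\tag{A.1}$$

Indeed, each point of this set is the center of a cube $B$ of radius $h\le\tau$ with $h^r<\Phi(B)/\lambda$. Vitali's covering lemma selects countably many disjoint such cubes whose fivefold dilations cover the set. The dilations have total volume $\sum_j(10h_j)^r\le10^rA/\lambda$.

Apply (A.1) to $\Phi(B)=\sum_{k>N}\gamma_k(Z1\{U\in B\})$. By Lemma 1 we may take

$$A=A_N=4\sum_{k>N}\int_0^{\alpha(k)}Q_Z^2.$$

So the set where the second limit in (5.1) exceeds $\lambda$ has outer measure at most $10^rA_N/\lambda$, for every $N$. By (3.1) this set is null.

The functions $p_1(u)E[Z^21\{Z>M\}\mid U=u]$, $M=0,1,\ldots$, are integrable and decrease to zero almost everywhere. Lebesgue's differentiation theorem gives the two moment requirements. Hence almost every $x$ is regular.

Now fix $\psi$ and $k$, and split the expectation in (5.2) according to whether $U_k=U_0$. The tied part contributes $\int K^2(u)c_k(x+hu)\,du$. This tends to $\|K\|^2c_k(x)$ at every Lebesgue point of the integrable function $c_k$.

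The untied part is bounded in absolute value by $Ch^{-r}\Phi(B(x,h))$, where now

$$\Phi(B)=E\left[Z_0Z_k1\{U_0\in B,\ U_k\in B,\ U_k\ne U_0\}\right].$$

In (A.1) we may take $A=E[Z_0Z_k1\{0<|U_k-U_0|\le2\tau\}]$, which tends to zero with $\tau$. So the untied part tends to zero for almost every $x$. None of these exceptional sets depends on $K$.

Finally, discard the exceptional sets for all $k$ and for a countable dense subset of $\Psi$. Discard also the null set where $p_1(x)E(Z_0Z_k\mid U_0=x)$ is infinite for some $k$. At the remaining regular points, the right side of (5.2) is continuous in $\psi$. The left side is equicontinuous in $\psi$ for small $h$, by Cauchy–Schwarz and $E(Z^{x,h})^2=O(h^r)$. Hence (5.2) extends to all of $\Psi$. ∎

**Proof of Lemma 3.** We use the telescoping form of Lindeberg's method; compare Rio (1995) and Dedecker and Rio (2000). Write $c_k=c_k(x)$ and $g_k=h^{-r}\gamma_k(Z^{x,h})$. Since $|c_k|\le C\liminf g_k$, Fatou's lemma and regularity give $\sum|c_k|<\infty$. Let $\Sigma$ be the asserted variance. Fix $\lambda\in\mathbb R$ and put

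$$\eta_j=\lambda(nh^r)^{-1/2}K\Big(\frac{U_j-x}h\Big)\psi_j,\qquad z_j=e^{\mathrm i(\eta_1+\cdots+\eta_j)},\qquad\varphi_j=Ez_j,$$

with $z_0=1$. The $\eta_j$ are centered. Regularity and $nh^r\to\infty$ give

$$nE\eta_1^2=O(1),\qquad nE\left[\eta_1^21\{|\eta_1|>\tau\}\right]\to0\quad\text{for every }\tau>0.\tag{A.2}$$

All error terms below are uniform in $j\le n$, and covariances are bilinear.

The increment $\Delta_j=z_j-z_{j-1}$ is $\mathcal F_{-\infty}^j$-measurable, and

$$|\Delta_j|\le|\eta_j|\le C(nh^r)^{-1/2}Z_j^{x,h}.$$

Therefore, if $A$ is $\mathcal F_j^\infty$-measurable and $|A|\le|\eta_j|$, then

$$|\operatorname{Cov}(\Delta_{j-k},A)|\le Cg_k/n\quad(1\le k<j),\qquad|\operatorname{Cov}(z_{j-1},A)|\le C/n.\tag{A.3}$$

The second bound follows by summing the first over $k$.

Fix $k\ge0$ and let $j>k$. Apply the second bound at time $j-k$ to $A=\tau^{-1}\eta_{j-k}\eta_j1\{|\eta_j|\le\tau\}$. Bound the part with $|\eta_j|>\tau$ by Cauchy–Schwarz and (A.2). This gives

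$$|\operatorname{Cov}(z_{j-k-1},\eta_{j-k}\eta_j)|\le C\tau/n+o(1/n).$$

Here $\tau$ is arbitrary, and $|\varphi_{j-1}-\varphi_{j-k-1}|\le kE|\eta_1|\to0$. Hence (5.2) yields

$$E(z_{j-k-1}\eta_{j-k}\eta_j)=n^{-1}\lambda^2\|K\|^2c_k\,\varphi_{j-1}+o(1/n).\tag{A.4}$$

By Taylor's formula, (A.2) and $E\eta_j=0$,

$$\varphi_j-\varphi_{j-1}=\mathrm i\sum_{k=1}^{j-1}E(\Delta_{j-k}\eta_j)-\tfrac12E(z_{j-1}\eta_j^2)+o(1/n).$$

Fix $N$ and let $j>N$. By (A.3), the terms with $k>N$ contribute at most $Cn^{-1}\sum_{k>N}g_k$. For $k\le N$,

$$|\Delta_{j-k}-\mathrm iz_{j-k-1}\eta_{j-k}|\le2|\eta_{j-k}|\min(1,|\eta_{j-k}|),$$

and the right side has $L^2$ norm $o(n^{-1/2})$ by (A.2). Using (A.4), we obtain

$$\Big|\varphi_j-\Big(1-\frac{\lambda^2\Sigma}{2n}\Big)\varphi_{j-1}\Big|\le\frac Cn\sum_{k>N}(g_k+|c_k|)+o(1/n),$$

where $C$ does not depend on $N$. For each $j\le N$ the left side tends to zero.

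Sum over $j$, let $n\to\infty$, and then let $N\to\infty$. By (5.1), the sum of the left sides tends to zero. The powers $|1-\lambda^2\Sigma/(2n)|^j$, $j\le n$, are uniformly bounded, so

$$\varphi_n-\Big(1-\frac{\lambda^2\Sigma}{2n}\Big)^n\to0.$$

Thus $\varphi_n\to e^{-\lambda^2\Sigma/2}$ for every $\lambda$. This forces $\Sigma\ge0$ and proves the lemma. ∎
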